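# A critical patch size for the non-local Poisson shot noise filter

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-local Poisson shot noise filter of Jin, Grama and Liu replaces the similarity function of an oracle by the positive part of a patch statistic. We ask how small its bandwidth $H$ can be. We consider an interior pixel of an $n$-pixel Hölder image bounded away from zero, a $D\times D$ search window of the optimal order, and $d\times d$ patches with uniform kernel, where $d/D\to\kappa\in(0,\infty]$ and $d\le D^{2-a}$ for some $a>0$. No sample splitting is used. If $\kappa<(3+\sqrt3)/4$, the filter attains the optimal rate for every deterministic bandwidth, including zero. If $\kappa>(3+\sqrt3)/4$, it does so exactly when $dH^2$ is bounded away from zero. In the second case we also compute the exponent of the mean squared error, which has two phase transitions as the bandwidth varies. In particular, when $\kappa=\infty$, a bandwidth small enough to be of the order allowed for the oracle gives only the square root of the oracle's rate.

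**Keywords** non-local means · Poisson shot noise · mean squared error · oracle estimator · phase transition

## 1 Introduction

A photon counting sensor records a Poisson variable at each pixel. When the counts are low, variance stabilization is inaccurate, and it is preferable to work with the counts themselves. The non-local means filter of Buades *et al.* [5] has been adapted to this setting by Deledalle *et al.* [8] and by Jin, Grama and Liu [12, 14]. In [14], an oracle filter is shown to reach the optimal rate $n^{-\beta/(\beta+1)}$ on $\beta$-Hölder images, provided its bandwidth is not too small. A realisable filter is then obtained by estimating the similarity function from patches.

Two features of [14] suggest our question. The estimated similarity is a positive part, as in the Gaussian implementation [6]. The filter therefore makes sense at bandwidth zero, where it averages the pixels whose estimated similarity vanishes. Moreover, the recommended patches ($13\times13$) are larger than the search window ($11\times11$), so that all the patches being compared overlap. *Does the realisable filter need a lower bound on its bandwidth, and does the answer depend on this overlap?*

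The available convergence theorems do not reach this question. The closest are Theorem 3 of [12] and its Gaussian counterpart in the arXiv version of [13]. They split the pixels into two sets, one for the weights and one for the average. They also take a bandwidth which dominates the error of the estimated similarity; in [12] this means $H^2\gtrsim d^{-1}\sqrt{\ln n}$. The argument of [14] for the unsplit filter has a gap, described in Section 4. Arias-Castro *et al.* [1] and Maleki *et al.* [15] bound the risk of non-local means for Gaussian noise, on images with edges. The poor denoising of patches with few matches is known as the rare patch effect [10].

In this paper we show that the answer depends on the ratio of patch size to window size, and changes at
$$\kappa_c=\frac{3+\sqrt3}{4}=1.1830\ldots$$
Under the assumptions of Section 2.3, no bandwidth condition is needed below this ratio. Above it, the condition $H^2\gtrsim1/d$ is necessary and sufficient, and we find the exponent of the risk when it fails. The loss occurs on every image of the class, including constant ones. It is a rare patch effect created by the noise alone.

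Several ideas in the proofs come from elsewhere. The weights resemble those of Derrida's random energy model [9], which has been applied to high-dimensional kernel smoothers in [2, 17]. The cost of lifting a random field over a whole window is computed by a change of measure, as for entropic repulsion [3]. We also use the extraction of a Bernoulli part from a lattice variable [16].

Section 2 recalls the filter and states the assumptions. Section 3 contains the results, and Section 4 their consequences for the choice of parameters. Section 5 concludes, and the proofs are in Section 6.

## 2 The oracle and the realisable filter

### 2.1 Poisson noise model and notation

Let $\mathbf I=\{0,\frac1N,\dots,\frac{N-1}N\}^2$ and $n=N^2$. We observe independent variables $v(x)\sim\mathcal P(u(x))$, $x\in\mathbf I$, and write $\varepsilon=v-u$. For odd $d$, let $\mathcal N_{x,d}$ be the square of $d\times d$ pixels centred at $x$.

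### 2.2 The two filters

The oracle of [14] averages $v$ over $\mathcal N_{x_0,D}$ with weights proportional to $\exp(-|u(x)-u(x_0)|^2/H^2)$. Put $\Delta=(D-1)/(2N)$. For an image with Hölder constant $L$, Theorem 1 of [14] gives the oracle the risk $O(n^{-\beta/(\beta+1)})$ when $\Delta\asymp n^{-1/(2\beta+2)}$ and $H\ge cL\Delta^\beta$ with $c>\sqrt2$.

The realisable filter [14, (23)–(25)] is defined by
$$\hat\rho^2(x_0,x)=\Big(\frac1{d^2}\sum_{t\in\mathcal N_{0,d}}\big[(v(x_0+t)-v(x+t))^2-v(x_0+t)-v(x+t)\big]\Big)_+ \tag{1}$$
and
$$\hat u(x_0)=\frac{\sum_{x\in\mathcal N_{x_0,D}}w(x)v(x)}{\sum_{x\in\mathcal N_{x_0,D}}w(x)},\qquad w(x)=e^{-\hat\rho^2(x_0,x)/H^2}. \tag{2}$$
For $H=0$ we set $w(x)=\mathbf 1\{\hat\rho(x_0,x)=0\}$. In all cases $w(x_0)=1$. We study the risk
$$R_n=\mathbb E\big(\hat u(x_0)-u(x_0)\big)^2.$$

### 2.3 Assumptions

Fix $\beta\in(0,1]$, $L>0$, $0<\Gamma_0<\Gamma$ and $a\in(0,1)$.

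**(A1)** We have $\Gamma_0\le u\le\Gamma$ and $|u(x)-u(y)|\le L\|x-y\|_\infty^\beta$ on $[0,1]^2$. The pixel $x_0$ stays a fixed positive distance away from the boundary.

**(A2)** We have $D\asymp n^{\beta/(2\beta+2)}$, $d/D\to\kappa\in(0,\infty]$ and $d\le D^{2-a}$.

**(A3)** The bandwidth $H=H_n\in[0,\infty)$ is deterministic.

The condition on $D$ is the one used for the oracle. It makes $D^{-2}$ of the order of the optimal rate $n^{-\beta/(\beta+1)}$.

## 3 Convergence of the realisable filter

### 3.1 Patches below the critical ratio

**Theorem 1** *Assume (A1)–(A3). If $\kappa<\kappa_c$, then*
$$R_n\le Cn^{-\frac\beta{\beta+1}},$$
*where $C$ depends neither on the image nor on $H\ge0$. If $\kappa=\kappa_c$, then $R_n\le n^{-\frac{\beta}{\beta+1}+o(1)}$, with the same uniformity.*

The proof is in Section 6.4.

At $H=0$ the weights are indicators, determined essentially by the noise that they average, and they do not approximate the oracle weights. The rate is optimal nevertheless.

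### 3.2 Patches above the critical ratio

Put
$$\sigma^2=\frac12+\frac32\Big(1-\frac1{2\max(\kappa,1)}\Big)^2\in\Big[\frac78,2\Big]. \tag{3}$$
The sign of $\sigma^2-1$ is that of $\kappa-\kappa_c$.

**Theorem 2** *Assume (A1)–(A3), $\kappa_c<\kappa\le\infty$, and*
$$\frac{dH^2\sqrt{\ln D}}{u(x_0)}\to\theta\in[0,\infty).$$
*Then $R_n=n^{-\frac{\beta}{\beta+1}\chi+o(1)}$, where*
$$\chi=\begin{cases}\dfrac1{\sigma^2},&0\le\theta\le1,\\[2mm]\dfrac{(\theta+1/\theta)^2}{4\sigma^2},&1\le\theta\le\theta_*,\\[2mm]1-\dfrac{2(\sigma^2-1)}{(\sigma^2+1)\theta^2},&\theta\ge\theta_*,\end{cases}\qquad\quad\theta_*^2=2\sigma^2-1+\frac{2\sigma(\sigma^2-1)}{\sqrt{\sigma^2+1}}.$$
*In particular $\chi<1$.*

The proof is in Section 6.5.

For $\theta\le1$ the exponent is frozen at its value for $H=0$. In the first two ranges, the risk comes from rare patches for which the total weight in (2) is $n^{o(1)}$. In the third, it comes from more frequent patches for which the total weight is still a power of $n$.

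**Theorem 3** *Assume (A1)–(A3). If $\liminf dH^2>0$, then $R_n=O(n^{-\frac\beta{\beta+1}})$. If $\kappa>\kappa_c$ and $dH^2\to0$, then $n^{\frac\beta{\beta+1}}R_n\to\infty$.*

The proof is in Section 6.6.

Here is the heuristic behind $\kappa_c$. After normalization, the statistic in (1) for the shift $h$ is $G_h-X_h$. The slowly varying field $G_h$ measures the overdispersion of the counts in the two patches. The autocorrelations $X_h$ behave like white noise. If $G_h\ge z$ throughout the window, only a fraction of about $e^{-z^2/2}$ of the pixels has $\hat\rho=0$, and the variance is multiplied by $e^{z^2/2}$. This event has probability about $e^{-z^2/(2\sigma^2)}$, where $\sigma^2$ is the variance of the mean of $G$ over the four corners of the window. The two effects balance at $\sigma=1$.

## 4 Consequences for the choice of parameters

If $H\asymp\Delta^\beta$, the smallest order allowed for the oracle, then $dH^2\asymp d/D^2$ and $\theta=0$. Theorems 1 and 2 give the following values of $\chi$.

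| $\kappa$ | $(0,\kappa_c)$ | $5/4$ | $3/2$ | $2$ | $3$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\chi$ | $1$ | $25/26$ | $6/7$ | $32/43$ | $24/37$ | $1/2$ |

**Corollary 1** *Assume (A1) and (A3). Let $\Delta\asymp n^{-\frac1{2\beta+2}}$, $H\asymp\Delta^\beta$ and $d\asymp n^{\frac12-\alpha}$, with $\frac{1-\beta}{2\beta+2}<\alpha<\frac1{2\beta+2}$. Then*
$$R_n=n^{-\frac{\beta}{2\beta+2}+o(1)}.$$

Indeed, (A2) holds with $\kappa=\infty$ and some $a>0$, so that $\sigma^2=2$.

These parameters are among those for which the optimal rate is asserted in the discussion after Theorem 3 of [14]. That discussion uses the inequality $n^{\alpha-1/2}\sqrt{\ln n}\le Cn^{-\beta/(\beta+1)}$, which requires $\alpha<\frac{1-\beta}{2\beta+2}$, contrary to its hypothesis. Corollary 1 shows that the assertion itself needs a further condition. Theorems 1 and 3 supply one.

The ratio $13/11=1.1818\ldots$ chosen in [14] lies just below $\kappa_c$. We regard this as a coincidence, since those experiments use a modified similarity, a non-uniform patch kernel and a much larger bandwidth.

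## 5 Conclusion

Under (A1)–(A3) and for $\kappa\ne\kappa_c$, the filter (1)–(2) attains the optimal rate if and only if $\kappa<\kappa_c$ or $\liminf dH^2>0$. The critical ratio depends neither on the regularity nor on the brightness of the image. At $\kappa=\kappa_c$ and small bandwidth, our bound leaves a factor $n^{o(1)}$ undetermined. We have not treated $\kappa=0$, intensities tending to zero, data-driven bandwidths, or the modified similarity used in the experiments of [14].

## 6 Appendix: Proofs of the main results

### 6.1 Notation and tools

We identify pixels with points of $\mathbb Z^2$, and $x_0$ with $0$. Let $W$ be the search window and $P$ the patch centred at $0$. Put
$$M=D^2,\qquad\lambda=u_0,\qquad z_*=\sqrt{2\ln M},\qquad\tau=\frac{dH^2}{2\lambda}.$$
In Theorem 2 we have $\tau z_*\to\theta$. By (A1) and (A2),
$$|u_s-u_t|\le C/D\ \text{ if }\|s-t\|_\infty\le D,\qquad u_t=\lambda+O(D^{-a})\ \text{ if }\|t\|_\infty\le d+D. \tag{4}$$

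Constants $c,C>0$ may depend on fixed parameters, but not on $n$, $u$, $H$ or pixel indices. We take $n$ large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(D^{-K})$ for every $K$, written $O(D^{-\infty})$. For instance, $\max_tv_t\le\ln D$ w.o.p. We write $X\prec Y$ if, for each $\delta>0$, $|X|\le D^\delta Y$ w.o.p.

All variables below have moments bounded by powers of $D$. Restricting to an event that holds w.o.p. therefore changes expectations by $O(D^{-\infty})$, and we usually omit such terms.

We use four standard facts.

**(T1)** If the $Y_t$ are independent and centred, with uniformly bounded moments of each order, then $\|\sum c_tY_t\|_k\le C_k\|c\|_2$ (Marcinkiewicz–Zygmund). Hence $\sum c_tY_t\prec\|c\|_2$.

**(T2)** Consider at most $D^C$ independent centred variables $Y_j$, of total variance $s^2\asymp1$, with $\|Y_j\|_k\le C_kD^{-c}$ for all $k$. For fixed $K$, the ratio of $\mathbb P(\sum Y_j\ge sz)$ to the standard normal tail at $z$ tends to $1$, uniformly in $0\le z\le Kz_*$. This is Feller's theorem for bounded summands [11], applied after truncation at $D^{-c/2}$.

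**(T3)** Let $F$ be a function of independent variables, and let $F^{(t)}$ be obtained by resampling the variable of index $t$. For $k\ge2$,
$$\|F-\mathbb EF\|_k\le C_k\Big\|\Big(\sum_t(F-F^{(t)})^2\Big)^{1/2}\Big\|_k.$$
This follows from [4, Theorem 2] and Jensen's inequality.

**(T4)** Chen's identity [7] states that $\mathbb E[\varepsilon_tF]=u_t\mathbb E\nabla_tF$, where $\nabla_tF=F(v+\mathbf 1_t)-F(v)$.

For $h\in W$ put
$$T_h=\sum_{t\in P}\big[v_t(v_t-1)+v_{t+h}(v_{t+h}-1)-2v_tv_{t+h}\big],\qquad Z_h=\frac{T_h}{2\lambda d}.$$
The integer $T_h$ is even, and the weight of the pixel $h$ is $w_h=\exp(-(Z_h)_+/\tau)$. Let $\nu_\tau$ be the exponential law of mean $\tau$, with $\nu_0$ the point mass at $0$. Set $I_h(y)=\mathbf 1\{Z_h\le y\}$ for $h\ne0$, and $I_0\equiv1$. Then
$$w_h=\int I_h\,d\nu_\tau,\qquad w_h^2=\int I_h\,d\nu_{\tau/2}. \tag{5}$$

Let $\psi_t=\varepsilon_t^2-v_t$. It satisfies $\mathbb E\psi_t=0$, $\mathbb E\psi_t^2=2u_t^2$ and $\psi_t\ge-\Gamma-\frac14$. With $m_h=\mathbf 1_P+\mathbf 1_{P+h}$, put
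$$A_h=\frac1{2\lambda d}\sum_tm_h(t)\psi_t,\qquad X_h=\frac1{\lambda d}\sum_{t\in P}\varepsilon_t\varepsilon_{t+h}.$$

We need a locally symmetric version of $A_h$. Partition $\mathbb Z^2$ into *cells* of eight horizontally consecutive pixels, and denote cell averages by a bar. Define
$$G_h=\frac1{2\lambda d}\sum_t\bar m_h(t)\big[(v_t-\bar u_t)^2-v_t\big].$$
The field $G$ is unchanged when the counts are permuted within a cell. Expand the squares in (1), apply (4) and (T1), and note that $\bar m_h\ne m_h$ at only $O(d)$ pixels. This gives
$$G_h-A_h\prec D^{-a/2},\qquad Z_h-(G_h-X_h)\prec D^{-a/2}\quad(h\ne0). \tag{6}$$

Finally, fix $\eta\in(0,1/100)$ and put
$$\xi=D^{-2+3\eta},\qquad r=1+\eta,\qquad q=1+8\eta,\qquad g(x)=e^{-x_+^2/2},$$
$$\phi_\tau(x)=\int g(x-y)\,\nu_\tau(dy),\qquad f=f_\tau=\xi+\frac1M\sum_{h\in W}\phi_\tau(G_h).$$
We have $M^{-1}\le f\le2$ and $f_{\tau/2}\le f_\tau$.

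### 6.2 The total weight

Put
$$\Pi_\tau=\frac1M\sum_hw_h,\qquad\Pi_\tau^\pm=\frac1M\sum_h\int I_h(y\pm1)\,\nu_\tau(dy).$$
Then $M^{-1}\le\Pi^-_\tau\le\Pi_\tau\le\Pi_\tau^+$.

**Lemma 1** *W.o.p., for all $\tau\ge0$, we have $cf_\tau^{1+\eta}-\xi\le\Pi_\tau^-$ and $\Pi_\tau^+\le Cf_\tau^{1-\eta}$.*

*Proof* **Step 1: one autocorrelation.** Let $h\ne0$. List the terms of $X_h$ along the lines $t+\mathbb Zh$. They form a $1$-dependent sequence of centred, uncorrelated variables, of total variance $1+o(1)$. Remove every $\lceil\sqrt d\,\rceil$-th term. The removed terms have sum $\prec d^{-1/4}$. The remaining blocks are independent, with $k$-norms $O(d^{-3/4})$. By (T2),
$$c\,g(z)^{1+\eta/4}\le\mathbb P(X_h\ge z)\le C\,g(z)^{1-\eta/4},\qquad z\le3z_*. \tag{7}$$

**Step 2: concentration.** Fix $B\subset W\setminus\{0\}$ and $z$. Let $\varphi(x)=(1+e^{-x\ln^2D})^{-1}$ and $F=\sum_{h\in B}\varphi(X_h-z)$. Each $X_h$ is affine in $\varepsilon_t$, with slope
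$$J_{th}=\frac{\mathbf 1_P(t)\varepsilon_{t+h}+\mathbf 1_P(t-h)\varepsilon_{t-h}}{\lambda d}\prec\frac1d.$$
The matrix $J$ has $O(d^2)$ nonzero rows. It is the sum of a piece of a Hankel matrix and a piece of a Toeplitz matrix. Its operator norm is therefore at most
$$\frac1{\lambda d}\Big(\sup_\omega\Big|\sum_{t\in P+W}\varepsilon_te^{i\omega\cdot t}\Big|+\sup_\omega\Big|\sum_{t\in P}\varepsilon_te^{i\omega\cdot t}\Big|\Big)\prec1,$$
by (T1) on a frequency grid of mesh $D^{-10}$.

We have $|\varphi^{(j)}|\le\varphi\ln^{2j}D$ for $j=1,2$. Taylor's formula and the bound $F\le M\le Cd^2$ give
$$\sum_t(F-F^{(t)})^2\prec\|J\|^2\sum_{h\in B}\varphi'(X_h-z)^2+d^2\Big(\frac F{d^2}\Big)^2\prec F.$$
By (T3), $\|F-\mathbb EF\|_k\le C(1+D^\delta\|F\|_k^{1/2})$ for every fixed $k$ and $\delta>0$. Hence $F-\mathbb EF\prec(1+\mathbb EF)^{1/2}$, and $|F-\mathbb EF|\le\frac12\mathbb EF+D^{\eta/2}$ w.o.p.

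Now use (7) and
$$\tfrac12\mathbf 1\{x\ge0\}\le\varphi(x)\le\mathbf 1\{x\ge-1\}+e^{-\ln^2D}.$$
Take a union bound over the integers $0\le z\le3z_*$ and use monotonicity in $z$. W.o.p., for all real $z$,
$$c|B|g(z)^{1+\eta/2}-CD^{\eta/2}\le\#\{h\in B:X_h\ge z\}\le C|B|g(z)^{1-\eta/2}+CD^{\eta/2}. \tag{8}$$

**Step 3: boxes.** Partition $W$ into at most $4D^{2\eta}$ boxes with sides between $D^{1-\eta}/2$ and $D^{1-\eta}$. If $h,k$ lie in one box, then $\|m_h-m_k\|_2^2\le CdD^{1-\eta}$. By (T1) and (6),
$$\text{w.o.p. the oscillation of $G$ on each box is at most $1$.} \tag{9}$$
Apply (8) to each box, with the origin removed. A bounded shift of $z$ costs only a constant if $\eta/2$ is replaced by $\eta$ in the powers of $g$. So, by (6), w.o.p. for all $y$,
$$\frac cM\sum_hg(G_h-y)^{1+\eta}-\frac\xi2\le\frac1M\sum_hI_h(y\pm1)\le\frac CM\sum_hg(G_h-y)^{1-\eta}+\xi.$$
Integrate against $\nu_\tau$ and apply Jensen's inequality. ∎

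**Lemma 2** *Fix $K$.*

*(i) Let $\varsigma>\sigma$. There are a set $W_0$ with $|W_0|\ge cM$ and shifts $c_1,\dots,c_4$ with $W_0+c_i\subset W$, such that $\bar G_h=\frac14\sum_iG_{h+c_i}$ satisfies*
$$\mathbb P(\bar G_h\ge z)\le Ce^{-z^2/(2\varsigma^2)},\qquad h\in W_0,\quad0\le z\le Kz_*.$$

*(ii) Let $\kappa>1$ and $\delta\in(0,1/10)$. There is $z_0$ such that, for large $n$ and $z_0\le z\le Kz_*$,*
$$\mathbb P(z\le G_h\le3z\text{ for all }h\in W)\ge e^{-(1+\delta)z^2/(2\sigma^2)}.$$

*Proof* We have $\langle\mathbf 1_P,\mathbf 1_{P+h}\rangle=d^2\mathcal K(h)$, where
$$\mathcal K(h)=(1-|h_1|/d)_+(1-|h_2|/d)_+.$$
For an integer $k_0\le d/2$, let $c_1,\dots,c_4$ be the points $(\pm k_0,\pm k_0)$. Put $\varpi=(1-k_0/d)^2$ and $\mu_h=\frac14\sum_im_{h+c_i}$. If $\|h\|_\infty\le k_0$, then $\frac14\sum_i\mathcal K(h+c_i)=\varpi\le\mathcal K(h)$. For such $h$ it follows that
$$\frac{\|\mu_h\|_2^2}{d^2}=1+3\varpi,\qquad\frac{\langle m_h,\mu_0\rangle}{d^2}=1+2\varpi+\mathcal K(h)\in[1+3\varpi,\,2+2\varpi]. \tag{10}$$

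(i) For a small $\delta>0$, take
$$k_0=\lfloor(1-\delta)\min(d,D)/2\rfloor,\qquad W_0=\{h:\|h\|_\infty\le\delta\min(d,D)/4\}.$$
By (4) and (10), $\frac14\sum_iA_{h+c_i}$ has variance $(1+3\varpi)/2+o(1)$. By (3), its limit is less than $\varsigma^2$ when $\delta$ is small. Apply (T2) and (6).

(ii) Take $k_0=(D-1)/2$, so that $1+3\varpi\to2\sigma^2$. Let $\mathbb Q$ have density
$$\prod_t\big(1+\omega\mu_0(t)\psi_t\big),\qquad\omega=\frac{(1+\delta/4)z}{\lambda d(1+3\varpi)}\to0.$$
This is a product probability measure, because $\psi_t$ is centred and bounded below. By (4) and (10),
$$\mathbb E_{\mathbb Q}A_h=(1+o(1))\frac{\lambda\omega}d\langle m_h,\mu_0\rangle\in\big[(1+\delta/5)z,\ 5z/2\big],\qquad h\in W.$$
The variable $A_h-\mathbb E_{\mathbb Q}A_h$ is a signed sum of at most eight rectangular partial sums of one independent centred array, whose total variance is bounded. Doob's inequality in each coordinate gives $\mathbb E_{\mathbb Q}\max_h(A_h-\mathbb E_{\mathbb Q}A_h)^2\le C$.

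For $x\ge-\frac12$ we have $(1+x)\ln(1+x)=x+x^2/2+O(|x|^3)$. Under $\mathbb Q$, the logarithm of the density therefore has mean
$$(1+o(1))\lambda^2\omega^2\|\mu_0\|_2^2=(1+o(1))(1+\delta/4)^2\frac{z^2}{2\sigma^2},$$
and its variance is at most $Cz^2$.

Take $z_0$ large. By Chebyshev's inequality, the following two events hold together with $\mathbb Q$-probability at least $\frac12$: all the $A_h$ lie in $[z+1,3z-1]$, and the density is at most $e^{(1+3\delta/4)z^2/(2\sigma^2)}$. The first event thus has $\mathbb P$-probability at least $\frac12e^{-(1+3\delta/4)z^2/(2\sigma^2)}$. Conclude with (6). ∎

**Lemma 3** *Fix $0<s\le2$.*

*(i) If $s<1/\sigma^2$, then $\mathbb Ef^{-s}\le C$.*

*(ii) If $\varsigma>\sigma$ and $s>1/\varsigma^2$, then $\mathbb Ef^{-s}\le CM^{s-1/\varsigma^2}$.*

*(iii) If $\tau>0$, then $\mathbb Ef^{-s}\le Ce^{C/\tau^2}$.*

*Proof* The function $\phi_\tau$ is non-increasing, and $\min_iG_{h+c_i}\le\bar G_h$. Hence
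$$f\ge\xi+\frac c{|W_0|}\sum_{h\in W_0}\phi_\tau(\bar G_h).$$
Also $\phi_\tau(x)\ge\max(g(x),e^{-x_+/\tau})$. By the convexity of $x\mapsto x^{-s}$,
$$\mathbb Ef^{-s}\le C\max_{h\in W_0}\mathbb E\min\big(M^s,\ e^{s(\bar G_h)_+^2/2},\ e^{s(\bar G_h)_+/\tau}\big).$$
For (i) and (ii), integrate the tail bound of Lemma 2(i) over $[0,z_*]$, choosing $\varsigma$ with $s<1/\varsigma^2$ in case (i). For (iii), take $\varsigma^2=3$ and integrate over $[0,3z_*]$. The event $\bar G_h>3z_*$ contributes $O(M^{s-3})$. ∎

### 6.3 The dependence between weights and counts

Put $S=M^{-1}\sum_h\varepsilon_hw_h$. By (4),
$$\hat u(x_0)-\lambda=S/\Pi_\tau+O(1/D). \tag{11}$$
The weights may be discontinuous functions of the counts that they multiply. The next lemma provides the smoothness that we need.

**Lemma 4** *Let $h,k\in W\setminus\{0\}$ with $k\ne\pm h$, and let $\Lambda=\{h,k\}+\{0,\pm h,\pm k\}$. On an enlarged probability space there is a $\sigma$-field $\mathcal F$ with the following properties.*

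*(i) The field $G$ and the counts $v_t$, $t\in\Lambda$, are $\mathcal F$-measurable.*

*(ii) We have $(T_h,T_k)=2(T_1'-B_1,\,T_2'-B_2)$, where the $T_i'$ are $\mathcal F$-measurable integers. Given $\mathcal F$, the $B_i$ are independent with laws $\mathrm{Bin}(N_i,\frac12)$. W.o.p., $cd^2\le N_i\le d^2$.*

*Proof* Among the seven vectors $(1,0),\dots,(7,0)$, choose a vector $e$ outside $\{\pm h,\pm k,\pm2h,\pm2k,\pm h\pm k\}$. This set excludes at most six of them. If $t$ is the first pixel of a cell contained in $P$, put
$$U_t=\{t,t+e\}+\{0,\pm h,\pm k\}.$$
Each $U_t$ has at most ten points. We can therefore choose greedily $cd^2$ sites $t$ whose sets $U_t$ are disjoint and avoid $\Lambda$. Give half of them type $h$ and the others type $k$.

Call a site of type $j$ *active* if $\{v_t,v_{t+e}\}=\{0,1\}$, $v_{t+j}=1$, and all other counts in $U_t$ are zero. Sites are active independently, each with probability at least $c$. Consider an active site of type $h$. By the choice of $e$, the terms involving $v_t$ or $v_{t+e}$ contribute $-2v_t$ to $T_h$ and $0$ to $T_k$. The same holds with $h$ and $k$ exchanged.

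At an active site, $v_t$ is a Bernoulli variable with parameter $u_t/(u_t+u_{t+e})\in[\frac13,\frac23]$. Generate it as follows: with probability $\frac23$ use a fair bit, and otherwise use a suitably biased bit. Let $\mathcal F$ record all the randomness except the values of the fair bits that are used. Let $B_1$ and $B_2$ be the sums of these bits over the two types.

A bit only exchanges two counts within a cell and outside $\Lambda$, which gives (i). Hoeffding's inequality gives the lower bound on $N_i$. ∎

Let $Q_i(b)=\mathbb P(B_i\ge b\mid\mathcal F)$, and let $\partial$ denote the forward difference. When $N_i\ge cd^2$,
$$|\partial^jQ_i(b)|\le Cd^{-j}Q_i(b)^{1/r}+O(D^{-\infty}),\qquad j=0,1,2. \tag{12}$$
To see this, put $\zeta=(2b-N_i)/\sqrt{N_i}$. For $|\zeta|\le\ln D$, the de Moivre–Laplace theorem gives $|\partial Q_i(b)|\asymp d^{-1}e^{-\zeta^2/2}$ and $Q_i(b)\ge ce^{-\zeta^2/2}/(1+|\zeta|)$. Consecutive binomial probabilities have ratio $1+O((1+|\zeta|)/d)$ there. For $|\zeta|>\ln D$, the differences of orders $1$ and $2$ are $O(D^{-\infty})$.

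Put
$$\mathcal E=1+D^{-1+\eta}\,\mathbb Ef^{-q}.$$

**Lemma 5** *Let $p=2\pm2\eta$ and $\Psi=f^{-p}$. Then*
$$\Big|\mathbb E[S^2\Psi]-\frac1{M^2}\sum_h\mathbb E[\varepsilon_h^2w_h^2\Psi]\Big|\le\frac{C\mathcal E}M.$$

*Proof* **Step 1: smoothness of $\Psi$.** The function $g'$ is Lipschitz, and $|g'|+|g''|\le Cg^{1-\eta}$ almost everywhere. Regard $f$ as a function of the vector $G$. By Jensen's inequality, its first and second derivatives along directions of supremum norm at most $1$ are bounded by $Cf^{1-\eta}$. In particular $f^\eta$ is Lipschitz. Since $f^\eta\ge D^{-2\eta}$,
$$\text{a change of $G$ by at most $d^{-1/2}$ changes $f$ by a bounded factor.} \tag{13}$$

Adding a photon at $h$ changes $G$ by $O((1+v_h)/d)$, and the changes at distinct pixels add up. Put $\Psi_1=f^{-p-2\eta}$, and let $Y\ge1+v_h+v_k$ with $Y\le C\ln D$. For $h\ne k$, at $v$ and at the configurations with one more photon at $h$ or $k$ or both,
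$$\Psi\le C\Psi_1,\qquad|\nabla_h\Psi|+|\nabla_k\Psi|\le\frac{CY}d\Psi_1,\qquad|\nabla_h\nabla_k\Psi|\le\frac{CY^2}{d^2}\Psi_1. \tag{14}$$
On the right, $\Psi_1$ is evaluated at $v$.

By (5), it remains to sum over $h\ne k$, and to integrate over $y,y'$, the quantities
$$e_{hk}=\mathbb E[\varepsilon_h\varepsilon_kI_h(y)I_k(y')\Psi].$$
Call a pair $h\ne k$ *exceptional* if $h=0$, $k=0$, $k=-h$, $k=2h$ or $h=2k$.

**Step 2: non-exceptional pairs.** By (T4),
$$e_{hk}=u_hu_k\,\mathbb E\,\nabla_h\nabla_k\big(I_h(y)I_k(y')\Psi\big).$$
Apply Lemma 4, and put $Y=1+\sum_{t\in\Lambda}v_t$. Adding a photon at $h$, or at $k$, changes $(T_h,T_k)/2$ by an $\mathcal F$-measurable integer vector $s$, or $s'$, of size $O(Y)$. These changes add up, because $h-k\notin\{\pm h,\pm k\}$. The four values of $\Psi$ in the mixed difference are $\mathcal F$-measurable.

Let $\Theta(b_1,b_2)=Q_1(b_1)Q_2(b_2)$ and $b=(T_1'-\lfloor\lambda dy\rfloor,\,T_2'-\lfloor\lambda dy'\rfloor)$. Given $\mathcal F$, the four values of $I_h(y)I_k(y')$ have expectations
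$$\Theta(b),\quad\Theta(b+s),\quad\Theta(b+s'),\quad\Theta(b+s+s').$$
A difference of order $j\le2$ among them is a sum of $O(Y^j)$ unit differences of order $j$, taken at points within $O(Y)$ of $b$. Since $Y=o(d)$ w.o.p., (12) bounds it by
$$CY^jd^{-j}\,\mathbb E[I_h(y+1)I_k(y'+1)\mid\mathcal F]^{1/r}.$$
The discrete Leibniz rule, (14) and Hölder's inequality now give
$$|e_{hk}|\le Cd^{-2}\big(\mathbb E[I_h(y+1)I_k(y'+1)\Psi_1^r]\big)^{1/r}.$$
Average over $h,k,y,y'$, using the concavity of $x^{1/r}$. By Lemmas 1 and 3(i), these pairs contribute at most
$$Cd^{-2}\big(\mathbb E[(\Pi_\tau^+)^2\Psi_1^r]\big)^{1/r}\le Cd^{-2}\big(\mathbb Ef^{-9\eta}\big)^{1/r}\le\frac CM.$$

**Step 3: exceptional pairs.** Apply (T4) only once, at $h$, and restrict to $\max_tv_t\le\ln D$. For $j\ne0$, the difference $\nabla_hI_j(y)$ vanishes unless $|T_j-2\lambda dy|\le C\ln D$. Apply Lemma 4 to $j$ and any admissible second shift. By (12), this event has conditional probability at most
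$$Cd^{-1}\ln D\ \mathbb E[I_j(y+1)\mid\mathcal F]^{1/r}.$$
Write $y_h=y$ and $y_k=y'$. The product rule and (14) give
$$|e_{hk}|\le\frac{C\ln^2D}d\sum_{j\in\{h,k\}\setminus\{0\}}\big(\mathbb E[I_j(y_j+1)\Psi_1^r]\big)^{1/r}.$$
Each $j\ne0$ belongs to at most eight ordered exceptional pairs. By Lemma 1, these pairs contribute at most
$$\frac{C\ln^2D}{Md}\big(\mathbb E[\Pi_\tau^+\Psi_1^r]\big)^{1/r}\le\frac CMD^{-1+\eta}\,\mathbb Ef^{-q}.\qquad∎$$

**Lemma 6** *Let $\mathcal V=\mathbb E[f_{\tau/2}f_\tau^{-2}]$. Then*
$$MR_n\le C\,\mathbb Ef^{-q}, \tag{15}$$
$$MR_n\ge c\,\mathbb E\big[\max(M^{-1},\,cf_{\tau/2}^{1+\eta}-\xi)\,f^{-2+2\eta}\big]-C\mathcal E, \tag{16}$$
$$cD^{-9\eta}\mathcal V-C\mathcal E\le MR_n\le CD^{13\eta}(\mathcal V+\mathcal E). \tag{17}$$

*Proof* By (11), it suffices to consider $\mathbb E(S/\Pi_\tau)^2$ in place of $R_n$.

For the upper bounds take $\Psi=f^{-2-2\eta}$. On $\{\Pi_\tau\ge\xi\}$, Lemma 1 gives $\Pi_\tau^{-2}\le C\Psi$. By Hölder's inequality and Lemma 1, the diagonal sum in Lemma 5 is at most
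$$CM^{-1}\big(\mathbb E[\Pi_\tau\Psi^r]\big)^{1/r}\le CM^{-1}\mathbb Ef^{-q}.$$
On $\{\Pi_\tau<\xi\}$, we have w.o.p. $f^{1+\eta}\le C\xi$ and $|S/\Pi_\tau|\le\ln D$. By Markov's inequality, this event contributes at most
$$C\xi^{q/(1+\eta)}\ln^2D\ \mathbb Ef^{-q}\le CM^{-1}\mathbb Ef^{-q}.$$
This proves (15).

Since $\Pi_\tau\ge M^{-1}$, Lemma 1 also gives $\Pi_\tau^{-2}\le CD^{6\eta}\Psi$ w.o.p. By (5) and Lemma 1, the diagonal sum is at most $CM^{-1}\ln^2D\ \mathbb E[f_{\tau/2}^{1-\eta}\Psi]$. As $f_\tau\ge f_{\tau/2}\ge D^{-2}$, the upper bound in (17) follows.

For the lower bounds take $\Psi=f^{-2+2\eta}$, so that $\Pi_\tau^{-2}\ge c\Psi$ w.o.p. Put $j_0=\lceil\Gamma\rceil+1$. The event $\{v_h=j_0\}$ has probability at least $c$, and $\varepsilon_h^2\ge1$ on it. Replacing $v_h$ by $j_0$ changes $Z_h$ and $G$ by $O(d^{-1}\ln^2D)$ w.o.p. By independence and (13),
$$\mathbb E[\varepsilon_h^2w_h^2\Psi]\ge c\,\mathbb E\Big[\Psi\int I_h(y-1)\,\nu_{\tau/2}(dy)\Big].$$
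The diagonal sum is thus at least $cM^{-1}\mathbb E[\Pi^-_{\tau/2}\Psi]$, and Lemmas 1 and 5 give (16). The lower bound in (17) follows because $\max(M^{-1},x-\xi)\ge\frac12D^{-3\eta}x$ for $x\ge0$. ∎

### 6.4 Proof of Theorem 1

If $\kappa<\kappa_c$, then $\sigma<1$. Choose $\eta$ with $q<1/\sigma^2$. Then (15) and Lemma 3(i) give $R_n\le C/M$, uniformly in $\tau$.

If $\kappa=\kappa_c$, then (15) and Lemma 3(ii) give $R_n\le CM^{-1+q-1/\varsigma^2}$ for every $\varsigma>1$. Take $\eta$ and $\varsigma-1$ arbitrarily small. ∎

### 6.5 Proof of Theorem 2

Let $\underline G=\min_hG_h$. By Lemma 2, for each fixed $x>0$,
$$\mathbb P(\underline G\ge xz_*)=M^{-x^2/\sigma^2+o(1)}. \tag{18}$$
By (9), w.o.p. and for all $\tau$,
$$\xi+cD^{-2\eta}\phi_\tau(\underline G+1)\le f_\tau\le\xi+\phi_\tau(\underline G). \tag{19}$$

Split the integral defining $\phi_\tau$ into unit intervals. Uniformly in $0\le x\le3$, we get $\phi_\tau(xz_*)=M^{-\ell_\theta(x)+o(1)}$, where
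$$\ell_\theta(x)=\min_{0\le b\le x}\Big[(x-b)^2+\frac{2b}\theta\Big]=\begin{cases}x^2,&x\le1/\theta,\\2x/\theta-1/\theta^2,&x\ge1/\theta,\end{cases}$$
and $\ell_0(x)=x^2$. Put $\bar\ell_\theta=\min(1,\ell_\theta)$. If $x=\underline G_+/z_*\le3$, then (19) gives
$$f_{\tau/2}f_\tau^{-2}=M^{2\bar\ell_\theta(x)-\bar\ell_{\theta/2}(x)+O(\eta)}.$$
The event $\underline G>3z_*$ contributes $o(1)$ to $\mathcal V$, by (18) and the bound $f_{\tau/2}f_\tau^{-2}\le M$.

The rate $x^2/\sigma^2$ in (18) is strictly increasing. Hence (18) also gives the probability that $\underline G/z_*$ lies in any short interval $[x,x+\delta)$ with $x>0$. Partitioning $[0,3]$ into such intervals, we obtain
$$\mathcal V=M^{\Phi+O(\eta)},\qquad\Phi=\max_{x\ge0}\Big[2\bar\ell_\theta(x)-\bar\ell_{\theta/2}(x)-\frac{x^2}{\sigma^2}\Big].$$
The bracket is negative for $x>3$. It is positive for small $x>0$, because $\sigma>1$, so $\Phi>0$. Lemma 3(ii) with $\varsigma^2=2+\eta$ gives $\mathcal E\le CD^{18\eta}$. Since $\eta$ is arbitrary, (17) yields
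$$R_n=M^{-1+\Phi+o(1)}.$$

It remains to show that $\Phi=1-\chi$. If $\theta\le1$, then $\bar\ell_\theta=\bar\ell_{\theta/2}=\min(1,x^2)$, and $\Phi=1-1/\sigma^2$.

Let $\theta>1$. The function $\ell_\theta$ reaches $1$ at $x_2=(\theta+1/\theta)/2$. We have $\Phi=\max(\Phi_1,\Phi_2)$, where
$$\Phi_1=\max_x\big[2\bar\ell_\theta-1-x^2/\sigma^2\big],\qquad\Phi_2=\max_x\big[2\bar\ell_\theta-\ell_{\theta/2}-x^2/\sigma^2\big].$$

The function $2\ell_\theta-x^2/\sigma^2$ increases up to $2\sigma^2/\theta$ and then decreases. If $\theta^2\le4\sigma^2-1$, this gives $\Phi_1=1-x_2^2/\sigma^2$. Otherwise $\Phi_1=(4\sigma^2-2)/\theta^2-1<0$.

The function $2\ell_\theta-\ell_{\theta/2}-x^2/\sigma^2$ increases up to $x_1=2\sigma^2/(\theta(\sigma^2+1))$ and then decreases. Its maximum is
$$\Phi^*=\frac{2(\sigma^2-1)}{(\sigma^2+1)\theta^2}.$$
Put $\theta_1^2=(3\sigma^2-1)/(\sigma^2+1)$. If $\theta\ge\theta_1$, then $x_1\le x_2$ and $\Phi_2=\Phi^*$. If $\theta\le\theta_1$, then $\Phi_2$ is attained at $x_2$, where $\ell_{\theta/2}\ge1$, so that $\Phi_2\le\Phi_1$.

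Finally, the inequality $1-x_2^2/\sigma^2\ge\Phi^*$ is equivalent to
$$(\theta^2-2\sigma^2+1)^2\le\frac{4\sigma^2(\sigma^2-1)^2}{\sigma^2+1}.$$
By the preceding paragraph it holds at $\theta_1$. Among $\theta\ge\theta_1$, it therefore holds exactly when $\theta\le\theta_*$. Also $\theta_*^2<4\sigma^2-1$. Thus $\Phi=1-x_2^2/\sigma^2$ for $1<\theta\le\theta_*$, and $\Phi=\Phi^*$ for $\theta\ge\theta_*$. ∎

### 6.6 Proof of Theorem 3

The first assertion follows from (15) and Lemma 3(iii).

For the second, we have $\sigma>1$ and $\tau\to0$. By passing to subsequences, we may assume that $\tau z_*$ has a limit in $[0,\infty]$. If the limit is finite, Theorem 2 applies. If it is infinite, Lemma 3(iii) gives $\mathbb Ef^{-q}=D^{o(1)}$, so that $\mathcal E\le C$.

In this last case, choose $\eta$ and $\delta$ with $1-3\eta>(1+\delta)/\sigma^2$, and fix $z\ge z_0$. Since $g(x-y)\le g(x)e^{xy}$ for $x,y\ge0$, we have
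$$g(x)\le\phi_{\tau/2}(x)\le\phi_\tau(x)\le2g(x),\qquad0\le x\le\frac1{2\tau}.$$
For large $n$, on the event of Lemma 2(ii), it follows that
$$g(3z)\le f_{\tau/2},\qquad f\le2f_{\tau/2},\qquad f\le3g(z).$$
As $\xi\to0$, the integrand in (16) is at least $cf^{-1+3\eta}\ge ce^{(1-3\eta)z^2/2}$ on this event. Therefore
$$\liminf MR_n\ge c\exp\Big[\Big(1-3\eta-\frac{1+\delta}{\sigma^2}\Big)\frac{z^2}2\Big]-C,$$
where $c$ and $C$ do not depend on $z$. Letting $z\to\infty$ completes the proof. ∎
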